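# Stability of Q-Learning in Competitive Networks: A Proof Without Path Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Learning converges in zero-sum network games, but it can lose stability when competition is imperfect. For random games with many actions, Hussain and Belardinelli obtained a condition for this loss of stability which involves the number of neighbours of an agent and not the total number of agents. Their derivation is a formal calculation with path integrals.

We prove the condition directly from the Jacobian of the finite game, for every regular network and every payoff correlation in $[-1,0]$. Gaussian integration by parts reduces the problem to one equation for one complex number, and the condition is read from its imaginary part. A change of variables then gives the distribution of the fixed point at which the condition is evaluated.

## Introduction

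Agents who learn by playing against each other need not reach an equilibrium. In a zero-sum network game, any positive rate of exploration makes Q-Learning converge (Leonardos, Piliouras, and Spendlove 2021). When payoffs are only partly opposed, weak exploration can instead produce cycles or chaos (Galla and Farmer 2013). This becomes more common as players are added to a game in which everyone interacts with everyone (Sanders, Farmer, and Galla 2018).

Hussain and Belardinelli (2023), henceforth HB, asked what happens when each agent has only $N_0$ neighbours. Their main result is a sufficient condition for instability in the limit of many actions. It depends on the network through $N_0$ alone. To reach it, they average a generating functional over the payoffs and take a saddle point in several families of two-time order parameters. They then extract an effective process with memory, linearise it and take a Fourier transform.

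**Model and Contributions.** We prove their condition and the accompanying fixed point equation in the same model. The effective process is an intermediate device, and we neither use nor derive it. Our theorem concerns the game that it is meant to describe.

The obstacle to a direct argument is that an equilibrium depends on the payoffs. However, up to a term of bounded rank, it enters the Jacobian only through a diagonal matrix. With $n$ actions per agent, this matrix has order $n$ entries, while singular value statistics concentrate at speed $n^2$. A union bound therefore lets us treat the equilibrium as deterministic. What remains is a static calculation with one matrix inverse.

**Related Work.** The stability test originates with Opper and Diederich (1992). It was applied to learning by Galla and Farmer (2013), by Sanders, Farmer, and Galla (2018), and recently by Chan and Galla (2026). These derivations, like the cavity calculation of Bunin (2017) in ecology, are at the level of rigour of theoretical physics. Gueddari, Hachem, and Najim (2024) prove the analogous fixed point equations for Lotka–Volterra systems by approximate message passing, in a regime where global stability is already known. Leonte et al. (2025) give sufficient conditions for Q-Learning to converge on random networks. We know of no earlier rigorous proof of the condition of HB.

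Our tools have a long history. Criteria of this type were obtained from random matrices by, among others, Ahmadian, Fumarola, and Miller (2015). Lemma 1 is a Dyson equation for Girko's Hermitisation (see Cook et al. 2018; Alt and Krüger 2024). We derive it by the integration by parts method presented in Pastur and Shcherbina (2011). General uniqueness results for such equations are due to Helton, Rashidi Far, and Speicher (2007). Union bounds at speed $n^2$ are used for spin glass Hessians by Subag (2021).

Our treatment of fixed points is an elementary form of the Kac–Rice count of equilibria (Bray and Moore 1980; Ros et al. 2023). It uses an interpolation in the style of Guerra (2001). We prove everything that we take from these methods.

## Preliminaries

### Game Model

There are $N$ agents on a fixed undirected graph without loops. We write $l\sim k$ when agents $k$ and $l$ are neighbours.

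**Assumption 1.** Every agent has exactly $N_0\ge1$ neighbours.

Agent $k$ has a set $S_k$ of $n$ actions. For actions, $i\sim j$ means that they belong to neighbouring agents. A vector $x\in\mathbb R^{Nn}$ has one block $x_k$ for each agent and one entry $x_i$ for each action.

We use the scaled variables of HB. Probabilities are multiplied by $n$, payoffs are divided by $\sqrt n$, and the exploration rate is multiplied by $\sqrt n$. The set $\Delta$ of interior joint strategies thus consists of the positive vectors whose blocks have average $1$. The vector of rewards is $Ax$, where $A_{ij}=0$ unless $i\sim j$.

**Payoff Correlations.** For $i\sim j$, the pairs $(A_{ij},A_{ji})$ are independent centred Gaussian vectors with
$$\mathbb E A_{ij}^2=\frac1n,\qquad \mathbb E A_{ij}A_{ji}=\frac\Gamma n,\qquad \Gamma\in[-1,0].$$
We put $\gamma=-\Gamma$.

**Notation and Standard Facts.** We write $\operatorname{tr}$ for the trace divided by $Nn$, and $\|R\|_2^2=\operatorname{tr}R^\top R$. The operator norm is $\|R\|$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. We use four textbook facts (Vershynin 2018; Mirsky 1960).

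- **(F1)** If $F$ is smooth and bounded, with bounded gradient, then $\mathbb E[A_{ij}F(A)]=n^{-1}\mathbb E[\partial_{ij}F+\Gamma\partial_{ji}F]$ for $i\sim j$.
- **(F2)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$. For a function of $A$ which is $O(1)$-Lipschitz in $\|\cdot\|_2$, this gives the bound $2e^{-\kappa r^2n^2}$ with $\kappa>0$.
- **(F3)** If $f$ is Lipschitz, the average of $f$ over the singular values of a matrix is Lipschitz in $\|\cdot\|_2$, with the same constant.
- **(F4)** Each $n\times n$ block of $A$ has expected operator norm at most $2$. Hence $\mathbb E\|A\|=O(1)$ and, by (F2), $\|A\|\le3N_0$ with high probability.

### Learning Model

Fix an exploration rate $T>0$. For $x\in\Delta$, let $X=\operatorname{diag}(x)$, and let $P$ be block diagonal with blocks $\operatorname{diag}(x_k)-x_kx_k^\top/n$. Then
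$$P=X(I-H)=(I-H^\top)X, \tag{1}$$
where $H$ is block diagonal with blocks $\mathbf 1x_k^\top/n$ and has rank $N$. The Q-Learning dynamics are
$$\dot x=P\,(Ax-T\ln x). \tag{QLD}$$

Let $\Pi$ be the orthogonal projection which subtracts from each block its average, and let $\mathcal T$ be its range. The fixed points of (QLD) are the Quantal Response Equilibria (QRE). They are the solutions of $T\Pi\ln x=\Pi Ax$.

Following HB, we add unit white noise $\xi$ to the rewards and linearise at a QRE $x$. Since $PX^{-1}$ is the identity on $\mathcal T$, the perturbation $\tilde x\in\mathcal T$ obeys
$$\dot{\tilde x}=J\tilde x+P\xi,\qquad J=PA-TI.$$
Per action, its power at frequency zero and its variance at time $t$ are
$$W(x)=\|J^{-1}P\|_2^2,\qquad V(x,t)=\int_0^t\|e^{t'J}P\|_2^2\,dt'.$$
We set $W=\infty$ if $J$ is singular. The quantity $W$ is the finite-game form of $\langle|x(\omega=0)|^2\rangle_*$ in HB. Their test declares a fixed point unstable when this quantity cannot have a finite positive value in the limit.

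HB describe a limiting fixed point by one positive random variable, common to all agents, with a finite second moment. The next definition makes this precise. Angle brackets denote expectations of such scalar variables.

**Definition 1 (Profile).** A *profile* is a random variable $\bar x>0$ with $\langle\bar x\rangle=1$ and $q=\langle\bar x^2\rangle<\infty$. Fix any sequence $\varepsilon_n\to0$. A strategy $x\in\Delta$ *has profile* $\bar x$ if the empirical law of each block is at quadratic Wasserstein distance less than $\varepsilon_n$ from the law of $\bar x$.

Convergence in this distance means weak convergence together with convergence of second moments.

The *response* $\chi$ of a profile is the positive solution of
$$\chi=\Big\langle\frac1{T/\bar x-N_0\Gamma\chi}\Big\rangle. \tag{2}$$
It exists and is unique, because the right side is positive, continuous and non-increasing for $\chi\ge0$. We abbreviate
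$$b=\gamma N_0\chi,\qquad a=\big\langle(T/\bar x+b)^{-2}\big\rangle .$$

## Statistical Analysis of Learning in Networks

**Theorem 1.** *Let Assumption 1 hold, let $\Gamma\in[-1,0]$ and $T>0$, and let $\bar x$ be a profile.*

*(i) Suppose that*
$$N_0^{-1}<\Big\langle\frac1{|T/\bar x-N_0\Gamma\chi|^2}\Big\rangle. \tag{3}$$
*Then there is $s>0$ such that, for every $K$, with high probability every QRE $x$ with profile $\bar x$ satisfies*
$$W(x)>K\qquad\text{and}\qquad\sup_{t\ge0}e^{-st}V(x,t)>K.$$

*(ii) Suppose that (3) fails, and that the probability that some QRE has profile $\bar x$ does not tend to zero. Then, for a constant $\rho$ and a standard Gaussian variable $z$,*
$$N_0\Gamma\chi\,\bar x-T\ln\bar x-\rho+\sqrt{N_0q}\,z=0. \tag{4}$$

A stable limiting fixed point must therefore solve (4) and violate (3). These are the fixed point equation and the instability condition (9) of HB. Neither contains $N$.

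Differentiating (4) turns (2) into $\chi=(N_0q)^{-1/2}\langle\partial\bar x/\partial z\rangle$. This is the response to a field added to the rewards, as in the generating functional of HB. The formula printed in their appendix omits the factor $N_0^{-1/2}$.

We prove (i) in this section. The calculation behind Lemma 1 and the proof of (ii) are in the Appendix.

### Averaging over Payoffs

We begin with a deterministic diagonal matrix. Let $\lambda>0$ be a random variable with $\langle\lambda^{-2}\rangle<\infty$. Let $\Lambda=\Lambda_n$ be deterministic real diagonal matrices such that, in each block, the empirical law of the diagonal entries converges weakly to the law of $\lambda$. For $\eta>0$ and $\tau\in(0,1]$, put $d=\tau N_0$ and
$$M=\Lambda-\sqrt\tau A,\qquad U=\eta(\eta^2+MM^\top)^{-1},\qquad C=M^\top(\eta^2+MM^\top)^{-1}.$$
Part (i) needs only $\tau=1$.

**Lemma 1.** *As $n\to\infty$, $\mathbb E\operatorname{tr}(C+\mathrm iU)$ converges to a number $m=c+\mathrm iu$ with $u>0$ and*
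$$m=\langle g\rangle,\qquad g=\frac1{\lambda+\gamma dc-\mathrm i(\eta+du)}. \tag{5}$$
*Moreover, $\mathbb E\operatorname{tr}(\sqrt\tau AC)\to-d(u^2+\gamma c^2)$.*

The threshold appears when $\eta\to0$. As in (2), let $\chi_0$ be the positive solution of $\chi_0=\langle(\lambda+\gamma d\chi_0)^{-1}\rangle$, and put $a_0=\langle(\lambda+\gamma d\chi_0)^{-2}\rangle$.

**Lemma 2.** *We have $|m|\le\langle\lambda^{-1}\rangle$. As $\eta\to0$:*

- *if $da_0\ge1$, then $u/\eta\to\infty$;*
- *if $da_0<1$, then $m\to\chi_0$ and $u/\eta\to a_0/(1-da_0)$.*

*Proof.* Put $\alpha=\langle|g|^2\rangle$. The imaginary part of (5) reads $u=\alpha(\eta+du)$. Hence
$$d\alpha<1,\qquad \frac u\eta=\frac\alpha{1-d\alpha}. \tag{6}$$
The real part reads $(1-\gamma d\alpha)c=\langle\lambda|g|^2\rangle$. Thus $c>0$, and so $|g|\le1/\lambda$.

Suppose that $u\to0$ along a sequence $\eta\to0$. By dominated convergence, every limit point of $c$ solves the equation for $\chi_0$. Therefore $c\to\chi_0$ and $\alpha\to a_0$. In particular, by (6), $u/\eta$ can stay bounded along a sequence only if $da_0<1$.

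Now assume $da_0<1$. Subtract the equation for $\chi_0$ from (5). Cauchy–Schwarz, $\gamma\le1$ and $d\alpha<1$ give
$$|m-\chi_0|\le\sqrt{\alpha a_0}\,\big(d|m-\chi_0|+\eta\big)\le\sqrt{da_0}\,\big(|m-\chi_0|+\eta/d\big).$$
Hence $m\to\chi_0$. Then $u\to0$, so $\alpha\to a_0$, and (6) gives the limit of $u/\eta$. ∎

### Stability Analysis

We next allow the diagonal matrix to depend on the payoffs. Define the deterministic set
$$\mathcal B_n=\big\{x\in\Delta:\ x\text{ has profile }\bar x,\ \ |T\Pi\ln x|<4N_0\sqrt{Nnq}\big\}.$$
A QRE satisfies $|T\Pi\ln x|\le\|A\|\,|x|$. So, by (F4), with high probability $\mathcal B_n$ contains every QRE with profile $\bar x$. We may disregard those $n$ for which $\mathcal B_n$ is empty.

**Lemma 3.** *Fix $T'>0$ and a Lipschitz function $f$. Let $F(x)$ be the average of $f$ over the singular values of $T'X^{-1}-A$. Then $\sup_{x\in\mathcal B_n}|F(x)-\mathbb EF(x)|\to0$ in probability.*

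*Proof.* Every block of $x\in\mathcal B_n$ has an entry which is at least $1$, and the logarithms of its entries differ by $O(\sqrt n)$. So the diagonal entries of $T'X^{-1}$ lie in $[0,e^{O(\sqrt n)}]$. Round them to multiples of $1/n$. By (F3), this changes $F$ and $\mathbb EF$ by $O(1/n)$.

There are $e^{O(n^{3/2})}$ rounded matrices. For each one, (F2) and (F3) bound the probability of a deviation $r$ by $2e^{-\kappa r^2n^2}$. A union bound finishes the proof. ∎

*Proof of Theorem 1(i).* Condition (3) says that $N_0a>1$. For fixed $\bar x$, both $\chi$ and $a$ are continuous in $T$, by dominated convergence and uniqueness in (2). Choose $s>0$ so that (3) still holds when $T$ is replaced by $T+2s$ in (2) and (3).

Let $\sigma\in\{0,2s\}$ and $x\in\mathcal B_n$, and suppose that a matrix $R$ satisfies
$$(\sigma I-J)R=P. \tag{7}$$
Put $M=(T+\sigma)X^{-1}-A$. Multiplying (7) by $X^{-1}$ and using (1) gives
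$$MR=I-H(I+AR).$$
Thus $MRw=w$ on a subspace of codimension at most $N$. Since $M^\top(\eta^2+MM^\top)^{-1}M\preceq I$, every $w$ in this subspace satisfies
$$w^\top(\eta^2+MM^\top)^{-1}w\le|Rw|^2.$$
Sum over an orthonormal basis of the subspace, and bound each remaining direction by $\eta^{-2}$. This gives
$$\|R\|_2^2\ge\operatorname{tr}(\eta^2+MM^\top)^{-1}-\frac1{n\eta^2}.$$

Lemma 1 applies along every deterministic sequence $x\in\mathcal B_n$, with $\tau=1$ and $\lambda=(T+\sigma)/\bar x$. Together with Lemma 3, it shows that the right side tends to $u/\eta$ in probability, uniformly on $\mathcal B_n$. By Lemma 2, we can make $u/\eta$ as large as we wish by taking $\eta$ small. Hence, with high probability, every solution of (7) with $x\in\mathcal B_n$ satisfies
$$\|R\|_2^2>\max(K,K/s). \tag{8}$$

Taking $\sigma=0$ gives $W(x)>K$.

Finally, suppose that $V(x,t)\le Ke^{st}$ for all $t$. Then
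$$\int_0^\infty e^{-2st}\|e^{tJ}P\|_2^2\,dt=2s\int_0^\infty e^{-2st}V(x,t)\,dt\le2K.$$
By Cauchy–Schwarz, $R=\int_0^\infty e^{-2st}e^{tJ}P\,dt$ converges absolutely and $\|R\|_2^2\le K/s$. This matrix solves (7) with $\sigma=2s$, which contradicts (8). ∎

### Discussion

Equation (6) replaces the Fourier analysis of HB. When $N_0a<1$, Lemma 2 shows that the regularised power $u/\eta$ tends to $(a^{-1}-N_0)^{-1}$, which is their equation (8). Where their expression turns negative, the true power diverges.

The dependence on the network is explicit. The substitutions $T=\sqrt{N_0}\,T_1$, $\rho=\sqrt{N_0}\,\rho_1$ and $\chi=\chi_1/\sqrt{N_0}$ reduce (2)–(4) to the case $N_0=1$. The boundary for any regular network is therefore the two-player boundary, stretched by $\sqrt{N_0}$ along the $T$ axis.

The two extreme correlations provide checks. For $\Gamma=-1$ we have $a<\chi/b=1/N_0$, so (3) never holds. This agrees with convergence in zero-sum games. For $\Gamma=0$, equation (4) makes $\bar x$ lognormal with $\ln q=N_0q/T^2$, which has a solution only if $T\ge\sqrt{eN_0}$. With $N_0=N-1$, this is the threshold of Sanders, Farmer, and Galla (2018).

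## Conclusion

The instability condition of HB follows from the imaginary part of a scalar equation, once a union bound has removed the dependence of the equilibrium on the payoffs. As in their work, the result is a necessary condition for mean-square stability of fixed points with a common profile. We do not claim that learning converges on the other side of the boundary. That converse, and the case of agents with different profiles, are natural next questions.

## Appendix A. The Averaged Equation

*Proof of Lemma 1.* Put $B=\sqrt\tau A$ and $U'=\eta(\eta^2+M^\top M)^{-1}$. The matrices $C,U,U'$ have operator norm at most $1/\eta$. Since $M^\top$ has the same law as $M$, we have $\mathbb EU'=\mathbb EU$. By definition,
$$MC+\eta U=I,\qquad M^\top U=\eta C. \tag{9}$$
Differentiating the inverse gives
$$\partial C=C(\partial B)C-U'(\partial B)^\top U,\qquad \partial U=U(\partial B)C+C^\top(\partial B)^\top U. \tag{10}$$

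**Integration by parts.** By (F1) and (10),
$$\mathbb E(BC)_{ii}=\frac\tau n\sum_{j\sim i}\mathbb E\big[-U'_{jj}U_{ii}-\gamma C_{jj}C_{ii}+C_{ji}^2+\gamma U'_{ji}U_{ji}\big],$$
$$\mathbb E(B^\top U)_{ii}=\frac\tau n\sum_{j\sim i}\mathbb E\big[U_{jj}C_{ii}-\gamma C_{jj}U_{ii}+C_{ij}U_{ji}-\gamma U_{ji}C_{ji}\big].$$
In each line the last two terms contribute $O(1/n)$, because rows and columns have length at most $1/\eta$. By (10) and (F2), the block averages of the diagonals of $C,U,U'$ have variance $O(n^{-2})$. We may therefore replace them by their means, at a cost of $O(1/n)$.

Write
$$m_k=c_k+\mathrm iu_k=\frac1n\sum_{j\in S_k}\mathbb E(C_{jj}+\mathrm iU_{jj}),\qquad \hat c_k+\mathrm i\hat u_k=\tau\sum_{l\sim k}m_l.$$
Uniformly in $i\in S_k$, we have shown that
$$\begin{aligned}\mathbb E(BC)_{ii}&=-\hat u_k\mathbb EU_{ii}-\gamma\hat c_k\mathbb EC_{ii}+O(1/n),\\ \mathbb E(B^\top U)_{ii}&=\hat u_k\mathbb EC_{ii}-\gamma\hat c_k\mathbb EU_{ii}+O(1/n).\end{aligned} \tag{11}$$
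The expected diagonals of the two identities (9) are then the real and imaginary parts of
$$\big(\Lambda_{ii}+\gamma\hat c_k-\mathrm i(\eta+\hat u_k)\big)\,\mathbb E(C_{ii}+\mathrm iU_{ii})=1+O(1/n).$$
The first factor has modulus at least $\eta$. Divide by it and average over $S_k$. Every limit point of the bounded sequence $(m_k)_k$ then solves
$$m_k=\langle g_k\rangle,\qquad g_k=\frac1{\lambda+\gamma\hat c_k-\mathrm i(\eta+\hat u_k)},\qquad u_k\ge0. \tag{12}$$

**Removing the network.** We first show that (12) has only one solution. With $\alpha_k=\langle|g_k|^2\rangle$, its imaginary part gives
$$u_k=\alpha_k(\eta+\hat u_k)>\alpha_k\hat u_k\ge0.$$
Suppose that $(m_k')$ is a different solution, and put $\beta=\max_k|m_k-m_k'|/\sqrt{u_ku_k'}>0$. Using $\gamma\le1$ and Cauchy–Schwarz twice, we find for every $k$ that
$$|m_k-m_k'|\le\sqrt{\alpha_k\alpha_k'}\;\tau\sum_{l\sim k}|m_l-m_l'|\le\beta\sqrt{\alpha_k\hat u_k\,\alpha_k'\hat u_k'}<\beta\sqrt{u_ku_k'}.$$
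This contradicts the definition of $\beta$.

Now apply the argument so far to the complete graph on $N_0+1$ agents. There the unique solution of (12) is invariant under permutations. It is therefore a constant $m$, which solves (5). The same constant solves (12) on every $N_0$-regular network. By uniqueness, $m_k\to m$ for all $k$.

The last claim of the lemma follows by averaging the first line of (11). ∎

## Appendix B. Fixed Points of the System

Here we prove Theorem 1(ii), so we assume $N_0a\le1$. We bound the probability of a QRE by the integral of a determinant times a Gaussian density. The determinant carries a factor $e^{-Nnb\chi/2}$ and the density carries its reciprocal. Once these cancel, the integral is a Gaussian probability.

For $x\in\Delta$, put
$$y=T\Pi\ln x,\qquad h=y+b\,\Pi x,\qquad D(x)=\prod_i(1+bx_i/T).$$
Also put $v=N_0q$.

On $\mathcal B_n$, the empirical laws of the blocks of $\ln x$ converge weakly and have bounded variance. Their second moments are thus bounded, so their means converge to $\langle\ln\bar x\rangle$, which is finite. Consequently, uniformly on $\mathcal B_n$:

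- the empirical law of each $h_k$ converges weakly to the law of $\bar h=T\ln\bar x+b\bar x+\rho$, where $\rho$ is chosen so that $\langle\bar h\rangle=0$;
- $h_k\cdot x_k/n\to\theta:=\langle\bar h\bar x\rangle$ for every $k$, and $|h|^2=O(n)$.

Equation (4) says exactly that $\bar h$ is a centred Gaussian variable of variance $v$.

### The Determinant

**Lemma 4.** *For every $\delta>0$, with high probability all $x\in\mathcal B_n$ satisfy*
$$|\det(I-AP/T)|\le D_\delta(x):=D(x)\,e^{Nn(\delta-b\chi/2)}.$$

*Proof.* For $\tau\in[0,1]$, put
$$M_\tau=TX^{-1}+(1-\tau)bI-\sqrt\tau A,\qquad \ell(\tau)=\tfrac12\operatorname{tr}\ln(\eta^2+M_\tau M_\tau^\top).$$
By (1), $I-AP/T=(M_1+AH^\top)X/T$. When $\|A\|\le3N_0$, the matrix
$$(M_1+AH^\top)(\eta^2+M_1^\top M_1)^{-1/2}$$
is a contraction plus a matrix of rank at most $N$ and norm $O(1/\eta)$. All but $N$ of its singular values are at most $1$, so its determinant is bounded for fixed $\eta$. Also, since $\operatorname{tr}X=1$,
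$$e^{Nn\ell(0)}\det(X/T)=\prod_i\sqrt{(1+bx_i/T)^2+(\eta x_i/T)^2}\le D(x)e^{Nn\eta/T}.$$
Therefore
$$|\det(I-AP/T)|\le O_\eta(1)\,D(x)\,e^{Nn(\ell(1)-\ell(0)+\eta/T)}. \tag{13}$$

Apply Lemma 1 with $\lambda=T/\bar x+(1-\tau)b$. Uniformly on $\mathcal B_n$,
$$\mathbb E\ell'(\tau)=-b\,\mathbb E\operatorname{tr}C-\frac1{2\tau}\mathbb E\operatorname{tr}(\sqrt\tau AC)\longrightarrow-bc+\frac{N_0}2(u^2+\gamma c^2).$$
For this $\lambda$ we have $\chi_0=\chi$ and $a_0=a$. So $da_0=\tau N_0a<1$ for $\tau<1$. By Lemma 2, the right side tends to $-b\chi+N_0\gamma\chi^2/2=-b\chi/2$ as $\eta\to0$.

Both limits can be integrated over $\tau$. The first is dominated by $O(\eta^{-1}\tau^{-1/2})$, by (F4). The second is dominated by a constant, since $|m|\le1/T$. Hence
$$\lim_{\eta\to0}\lim_{n\to\infty}\big(\mathbb E\ell(1)-\ell(0)\big)=-b\chi/2.$$
Fix $\eta$ small, replace $\ell(1)$ by its mean using Lemma 3, and substitute in (13). ∎

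### The Density

Let $\varphi$ be the centred Gaussian density on $\mathcal T$ with covariance $vI$.

**Lemma 5.** *For fixed $x\in\Delta$, the Gaussian vector $\Pi Ax$ has covariance $\Sigma\succeq N_0I$ on $\mathcal T$. Uniformly on $\mathcal B_n$, its density $p_x$ satisfies*
$$p_x(y)\le\varphi(h)\,e^{Nnb\chi/2+o(n)}.$$

*Proof.* Put $q_k=|x_k|^2/n$. For $w\in\mathcal T$,
$$w^\top\Sigma w=\sum_k\sum_{l\sim k}\Big(q_l|w_k|^2-\frac\gamma n(w_k\cdot x_k)(w_l\cdot x_l)\Big).$$
Since $w_k\perp\mathbf 1$, we have $(w_k\cdot x_k)^2\le n(q_k-1)|w_k|^2$. The second term in the bracket is thus at most $\frac12\big((q_l-1)|w_k|^2+(q_k-1)|w_l|^2\big)$ in absolute value. Summing gives $\Sigma\succeq N_0I$.

On $\mathcal B_n$, the first terms define a matrix whose eigenvalues are $v+o(1)$. The second terms define a matrix of rank at most $N$. It follows that $\det\Sigma\ge v^{\dim\mathcal T}e^{-o(n)}$.

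Finally, $y^\top\Sigma^{-1}y\ge2w\cdot y-w^\top\Sigma w$ for every $w\in\mathcal T$. Take $w=h/v$, and use $y=h-b\Pi x$ and $b=\gamma N_0\chi$. This gives
$$y^\top\Sigma^{-1}y\ge\frac{|h|^2}v+Nn\Big(\gamma N_0(\theta/v-\chi)^2-b\chi\Big)-o(n).$$
Since $\gamma\ge0$, we may drop the square. Inserting both bounds in the formula for a Gaussian density proves the claim. ∎

### The Fixed Point Equation

*Proof of Theorem 1(ii).* The map $x\mapsto y$ is a diffeomorphism from $\Delta$ to $\mathcal T$, and its inverse $x(y)$ has derivative $P/T$. It sends $\mathcal B_n$ to a bounded open set $Y$. The QRE are the zeros of
$$\Phi(y)=y-\Pi Ax(y).$$
Since $P$ vanishes on $\mathcal T^\perp$, the Jacobian determinant of $\Phi$ is $\det(I-AP/T)$.

Let $\omega_r$ be the volume of a ball of radius $r$ in $\mathcal T$. If the bound of Lemma 4 holds and $\Phi$ has a zero $y_0\in Y$, then
$$\liminf_{r\to0}\frac1{\omega_r}\int_YD_\delta(x(y))\,\mathbf 1\{|\Phi(y)|<r\}\,dy\ \ge\ \frac{D_\delta(x(y_0))}{|\det\Phi'(y_0)|}\ \ge\ 1.$$
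The first inequality follows by substituting $y=y_0+rw$ and applying Fatou's lemma. The ratio is read as $+\infty$ if $\Phi'(y_0)$ is singular.

Take expectations and use Fatou's lemma again. We have $\omega_r^{-1}\mathbb P(|\Phi(y)|<r)\to p_{x(y)}(y)$, and the convergence is bounded because $\Sigma\succeq N_0I$. By Lemmas 4 and 5,
$$\begin{aligned}\mathbb P(\mathcal B_n\text{ contains a QRE})&\le o(1)+\int_YD_\delta(x)\,p_x(y)\,dy\\&\le o(1)+e^{Nn\delta+o(n)}\int_YD(x)\,\varphi(h)\,dy.\end{aligned} \tag{14}$$

The map $y\mapsto h$ has the positive definite derivative $I+bP/T$ on all of $\mathcal T$, so it is injective. By the rank-one determinant formula, its Jacobian determinant on $Y$ is
$$D(x)\prod_k\Big(\frac1n\sum_{i\in S_k}\frac{Tx_i}{T+bx_i}\Big)=D(x)\big((T\chi)^N+o(1)\big).$$
The last integral in (14) is therefore $O(1)\,\mathbb P(Z\in h(Y))$, where $Z$ has density $\varphi$.

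Suppose that $\bar h$ is not a centred Gaussian variable of variance $v$. Choose a bounded Lipschitz function $f$ with $\langle f(\bar h)\rangle\ne\langle f(\sqrt v\,z)\rangle$, where $z$ is standard Gaussian. On $h(Y)$, the average of $f$ over the coordinates tends uniformly to $\langle f(\bar h)\rangle$.

The vector $Z$ consists of independent Gaussians of variance $v$ with their block averages removed. So the same average, evaluated at $Z$, has mean tending to $\langle f(\sqrt v\,z)\rangle$. It is also $O(n^{-1/2})$-Lipschitz in $Z$. By (F2), for large $n$,
$$\mathbb P(Z\in h(Y))\le2e^{-\kappa n},$$
where $\kappa>0$ does not depend on $\delta$.

Taking $\delta<\kappa/N$ makes (14) tend to zero, contrary to the hypothesis of (ii). Hence $z=\bar h/\sqrt v$ is standard Gaussian, which is (4). ∎
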